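# Private Low-rank Empirical Risk Minimization: Objective Perturbation Calibrated to the Operator Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kifer, Smith and Thakurta (2012) proved that objective perturbation is differentially private for arbitrary convex regularizers and constraints, including the nuclear norm. Their theorem calibrates the noise to the Euclidean norm of a record's gradient, whatever the structure of the solution. We show that a nuclear norm penalty hides most of that gradient, so much less noise suffices.

(a) We give a version of objective perturbation whose noise is calibrated to the *operator* norm of the gradient and to a rank parameter $k$. For $q\times q$ matrices, the noise shrinks by a factor of order up to $q/k$ under pure privacy and $\sqrt{q/k}$ under approximate privacy. Privacy holds on all datasets. Any further convex regularizer and constraint are allowed, and the Hessian of the loss may have any rank.

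(b) For low-rank regression under restricted curvature conditions, one convex program gives squared error $O(sq/n+s^2q^2\log(1/\delta)/(n\epsilon)^2)$ at rank $s$. Under pure privacy the second term becomes $s^3q^3/(n\epsilon)^2$. Both privacy terms are optimal, up to constant factors, over datasets satisfying these conditions.

## 1. Introduction

**Problem Setting** Let $\mathbb V$ be the space of real $q_1\times q_2$ matrices, and put $q=q_1+q_2$. For a dataset $\mathcal D=(d_1,\dots,d_n)$, we want to minimize

$$\sum_{i=1}^n\ell(\theta;d_i)+r(\theta)+\Lambda\|\theta\|_*\qquad\text{over }\theta\in\mathbb F. \tag{1}$$

The losses and $r$ are real-valued convex functions, $\mathbb F$ is nonempty, closed and convex, and $\|\cdot\|_*$ is the nuclear norm. We write $\|\cdot\|_2$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_j(\cdot)$ for the $j$-th largest singular value.

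Our privacy theorem also allows $\mathbb V$ to be the space of block-diagonal matrices with prescribed block shapes. In that case $q$ is the largest number of rows plus columns in one block. The $\ell_1$ and group Lasso penalties are special cases.

**Differential privacy** Two datasets are neighbors if one results from adding a record to the other. Throughout, $0<\epsilon\le1$ and $0\le\delta<1$.

**Definition 1 (Dwork et al., 2006a,b)** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all Borel sets $\mathcal O$.*

**Related Work** Objective perturbation (Chaudhuri et al., 2011) releases the minimizer of the objective plus a random linear term $\langle b,\theta\rangle$. Our starting point is Theorem 2 of Kifer et al. (2012), which we call KST. It covers programs such as (1), assuming rank-one Hessians and a bound on $\|\nabla\ell\|_2$.

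Redberg et al. (2023) and Dwork et al. (2024) sharpened the privacy accounting for generalized linear losses. The former also treat other smooth losses, with a bound that grows with the dimension. Watkins and Arora (2026) analyze gradient descent on the perturbed objective. Talwar et al. (2014) and Kumar and Deisenroth (2019) use the geometry of the constraint or regularizer to improve the *utility* analysis. In all these works the noise is calibrated to the Euclidean norm of the gradient. For matrices, this can exceed the operator norm by a factor of order $\sqrt q$.

Other algorithms have been used for matrix problems. Gopi et al. (2023) handle Schatten norms by sampling, with excess risk proportional to $\sqrt{q_1q_2}$. Kapralov and Talwar (2013) compute low-rank approximations of a given matrix under operator norm adjacency. For rank-$s$ regression with Gaussian measurements, Zha (2024) combines noisy Riemannian gradient descent with a private initialization that uses $\tilde O(s^2q)$ samples.

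### 1.1. Our Contributions

#### 1.1.1. Improving Objective Perturbation

**Noise calibrated to rank** Suppose $\|\nabla\ell\|_{\rm op}\le\zeta$. Table 1 compares the noise required by KST with the noise required by Theorem 2 below. For generalized linear losses, the added quadratic penalty also shrinks, by a factor of order up to $q/k$.

| | $\delta=0$ | $\delta>0$ |
|---|---|---|
| KST | $\zeta q^2/\epsilon$ | $\zeta q\sqrt{\log(1/\delta)}/\epsilon$ |
| Theorem 2 | $\zeta kq/\epsilon$ | $\zeta\sqrt{kq\log(1/\delta)}/\epsilon$ |

Table 1: Order of the operator norm of $b$, for square matrices and constant failure probability.

**Technique** The usual proof compensates for a new record by subtracting its whole gradient from $b$. We move most of the gradient into the subgradient of the nuclear norm, which is never released. Only a remainder of rank $2k$ is subtracted from $b$.

The difficulty is that this split depends on singular subspaces, which rotate as $b$ varies. The derivative of the resulting change of variables can depend on the conditioning of the data. We show that its *eigenvalues* are small on every dataset (Lemma 9).

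Several supporting ideas are borrowed. Testing optimality conditions before release follows propose-test-release (Dwork and Lei, 2009) and its use for the Lasso (Thakurta and Smith, 2013; Gu and Cai, 2026). Shifting a random threshold comes from the sparse vector technique (see Dwork and Roth, 2014). The restart rule is due to Liu and Talwar (2019). Our Gaussian calculation is a finite-dimensional form of the change of variables of Ramer (1974).

#### 1.1.2. Low-rank Regression

For Gaussian measurements, $n=\omega(sq\sqrt{\log(1/\delta)}/\epsilon)$ samples give a consistent estimate (Theorem 5). This is linear in the rank, has no factor $\log n$ or $\log q$, and needs no lower bound on the nonzero singular values. Theorem 6 gives matching lower bounds on the privacy terms. They hold for worst-case well-behaved datasets with $n$ polynomially large; we do not claim minimax optimality for the Gaussian sampling model.

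Our mechanism differs from that of KST in that it randomizes $\Lambda$, applies a test, and may decline to answer. It needs the bounds on the loss on all of $\mathbb V$, and it gains nothing when individual gradients already have low rank. Like KST, we assume exact sampling and minimization. Constants are not optimized.

**Structure of this paper** Section 2 states the privacy and utility theorems, and Section 3 treats regression. Notation and proofs are in the appendices.

## 2. Differentially Private Convex Optimization over Matrices

### 2.1. Tool: An absorption lemma for the nuclear norm

Fix $\Lambda>0$ and let $\varphi(t)=\min\{1,\,2-2|t|/\Lambda\}$ on $[-\Lambda,\Lambda]$. For $z\in\mathbb V$ with $\|z\|_{\rm op}\le\Lambda$, define

$$A_z=\varphi\big((zz^T)^{1/2}\big),\qquad C_z=\varphi\big((z^Tz)^{1/2}\big),\qquad \Pi_zX=A_zXC_z .$$

The map $\Pi_z$ is self-adjoint on $\mathbb V$, with eigenvalues in $[0,1]$.

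**Lemma 1 (Absorption)** *Let $X\in\mathbb V$.*

1. *If $z\in\Lambda\partial\|\theta\|_*$, then $A_z\theta=0$ and $\theta C_z=0$. If also $\|X\|_{\rm op}\le\Lambda/2$, then $z+\Pi_zX\in\Lambda\partial\|\theta\|_*$.*
2. *$\|A_z-A_{\tilde z}\|_2+\|C_z-C_{\tilde z}\|_2\le4\|z-\tilde z\|_2/\Lambda$.*
3. *If $\sigma_{k+1}(z)\le\Lambda/2$, then $I-A_z$ and $I-C_z$ have rank at most $k$. Moreover, $X-\Pi_zX$ is a sum of two matrices, each of rank at most $k$ and operator norm at most $\|X\|_{\rm op}$.*

The proof is in Appendix B.

### 2.2. Application: Private Nuclear Norm Regularization

Fix an integer $k\ge1$.

**Assumption 1** *Each $\ell(\cdot;d)$ is convex and twice continuously differentiable on $\mathbb V$. For all $\theta$ and $d$:*

1. *$\|\nabla\ell(\theta;d)\|_{\rm op}\le\zeta$.*
2. *The Hessian $\nabla^2\ell(\theta;d)$ has trace at most $\lambda$ on every linear subspace of $\mathbb V$ consisting of matrices of rank at most $2k$.*

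A loss is *generalized linear* if $\ell(\theta;d)=h_d(\langle X_d,\theta\rangle)$. If $0\le h_d''\le1$, the second condition holds with $\lambda=2k\sup_d\|X_d\|_{\rm op}^2$.

Let $K=2000$ and $\gamma\in(0,1/3)$. When $\delta>0$, let $L=\log(6/(\gamma\delta))$. Choose parameters independently of the data, as follows.

- **If $\delta=0$:** use the density $\nu(b)\propto e^{-\|b\|_*/\beta}$ on $\mathbb V$, with
$$\beta=\frac{Kk\zeta}{\epsilon},\qquad \Lambda_0\ge\frac{Kkq\zeta}{\epsilon},\qquad \Delta\ge\frac{K\lambda}{\epsilon}. \tag{2}$$
- **If $\delta>0$:** use the Gaussian density $\nu=\mathcal N(0,\beta^2I)$ on $\mathbb V$, with
$$\beta=\frac{K\zeta\sqrt{kL}}{\epsilon},\qquad \Lambda_0\ge\frac{K\zeta(\sqrt{kqL}+L)}{\epsilon},\qquad \Delta\ge\frac{K\lambda L}{\epsilon}. \tag{3}$$
For generalized linear losses, $\Delta\ge K\lambda/\epsilon$ suffices here too.

We take $\zeta,\lambda>0$, so $\Delta>0$.

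**Algorithm 1** Spectral Objective Perturbation

Repeat with fresh randomness:

1. With probability $\gamma$, stop and return $\bot$.
2. Independently draw $b\sim\nu$, a uniform $\kappa\in[1/4,1/2]$, and an exponential $\xi$ of mean $16\zeta/\epsilon$. Set $\Lambda=\Lambda_0+\xi$.
3. Compute
$$\theta=\arg\min_{\vartheta\in\mathbb F}\ \sum_i\ell(\vartheta;d_i)+r(\vartheta)+\Lambda\|\vartheta\|_*+\frac\Delta2\|\vartheta\|_2^2+\langle b,\vartheta\rangle$$
and its certificate $z$, defined below.
4. If $\sigma_{k+1}(z)\le\kappa\Lambda$, stop and return $\theta^{\rm priv}=\theta$.

To define the certificate, let $R$ equal $r$ on $\mathbb F$ and $+\infty$ elsewhere. Optimality of $\theta$ means that

$$\sum_i\nabla\ell(\theta;d_i)+\Delta\theta+b+w+z=0\quad\text{for some }w\in\partial R(\theta),\ z\in\Lambda\partial\|\theta\|_*. \tag{4}$$

The solutions $(w,z)$ form a nonempty compact convex set. We take the one with the smallest $\|w\|_2$. When $r=0$ and $\mathbb F=\mathbb V$, we have $w=0$ and can read $z$ off (4).

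**Theorem 2 (Private Convex Optimization via Spectral Objective Perturbation)** *Under Assumption 1, for every convex $r$ and every nonempty closed convex $\mathbb F$, Algorithm 1 is $(\epsilon,0)$-differentially private with parameters (2), and $(\epsilon,\delta)$-differentially private with parameters (3). On every dataset it solves at most $1/\gamma$ convex programs in expectation.*

Appendix C proves this first for smooth unconstrained problems, and then passes to a limit as KST do.

#### 2.2.1. Utility Analysis

In the utility and regression results, $\mathbb V$ is a single block with $q_1\le q_2$, $r=0$ and $\mathbb F=\mathbb V$. Write $\hat{\mathcal L}(\theta)=\frac1n\sum_i\ell(\theta;d_i)$.

The density in (2) is a $K$-norm distribution (Hardt and Talwar, 2010). Nuclear norm noise of this kind was used for covariance estimation by d'Orsi and Novikov (2026). Appendix D proves the tail bound we need.

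**Lemma 3 (Size of the noise)** *With probability at least $1-\gamma$ we have $\|b\|_{\rm op}\le B$, where $B=3\beta(q+\log\frac1\gamma)$ in case (2) and $B=2\beta\sqrt{q+\log\frac1\gamma}$ in case (3).*

**Definition 2** *Let $0<\Psi\le\Gamma$ and $s\ge1$. A dataset is $(s,k,\Psi,\Gamma,\rho)$-well behaved at $\theta^*$ if:*

1. *$\theta^*$ has rank at most $s$.*
2. *$\langle\nabla\hat{\mathcal L}(\theta^*+U)-\nabla\hat{\mathcal L}(\theta^*),U\rangle\ge\Psi\|U\|_2^2$ whenever $\|U\|_2\le\rho$ and $\|U\|_*\le4\sqrt s\|U\|_2$.*
3. *$\langle U,\nabla^2\hat{\mathcal L}(\theta)U\rangle\le\Gamma\|U\|_2^2$ for all $\theta$ and all $U$ of rank at most $k$.*

**Theorem 4 (Utility)** *Suppose the dataset is well behaved at $\theta^*$, that $k\ge257s\Gamma/\Psi$, and that*

$$\max\Big\{8n\|\nabla\hat{\mathcal L}(\theta^*)\|_{\rm op}+8B,\ \frac{4\Delta\|\theta^*\|_2}{\sqrt s}\Big\}\le\Lambda_0<\frac{n\Psi\rho}{4\sqrt s}.$$

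*With probability at least $1-3\gamma$, Algorithm 1 returns the solution of its first convex program, and*

$$\|\theta^{\rm priv}-\theta^*\|_2^2\le\frac{16s\Lambda_0^2}{n^2\Psi^2},\qquad \hat{\mathcal L}(\theta^{\rm priv})-\hat{\mathcal L}(\theta^*)\le\frac{16s\Lambda_0^2}{n^2\Psi}.$$

The proof is in Appendix D. The algorithm never has to verify Definition 2.

## 3. Privacy preserving low-rank regression

A record is now a pair $(X,y)\in\mathbb V\times\mathbb R$. We use the smoothed Huber loss $h(y-\langle X,\theta\rangle)$, where $h$ is even, $h(0)=0$, and $h''(t)=\min\{1,(2-|t|)_+\}$. Thus $h'(t)=t$ on $[-1,1]$ and $h'(t)=3/2$ for $t\ge2$.

Records with $\|X\|_{\rm op}>3\sqrt q$ are assigned zero loss. Assumption 1 then holds for all records, with $\zeta=4.5\sqrt q$ and $\lambda=18kq$. Define

$$\mathcal E_{\rm priv}=\frac{(sq)^3}{n^2\epsilon^2}\quad\text{if }\delta=0,\qquad\qquad \mathcal E_{\rm priv}=\frac{(sq)^2L}{n^2\epsilon^2}\quad\text{if }\delta>0.$$

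### 3.1. Case Study: Trace Regression

**Theorem 5** *Let $y_i=\langle X_i,\theta^*\rangle+\omega_i$, where $\theta^*$ has rank at most $s$ and $\|\theta^*\|_2\le1$. Suppose all entries of the $X_i$ are independent standard Gaussians. Suppose the $\omega_i$ are i.i.d., independent of the $X_i$, with $\Pr[|\omega_i|\le1/2]\ge1/2$. Let $\gamma\ge e^{-q}$, and let $L\le sq$ if $\delta>0$.*

*If $\mathcal E=sq/n+\mathcal E_{\rm priv}$ is below a sufficiently small absolute constant, then Algorithm 1, with $k=5140s$ and suitable public $\Lambda_0,\Delta$, satisfies*

$$\|\theta^{\rm priv}-\theta^*\|_2^2=O(\mathcal E)$$

*with probability at least $1-3\gamma-(n+3)e^{-q}$.*

For square matrices, inserting the KST noise into the same utility analysis gives privacy terms $sq^5/(n\epsilon)^2$ and $sq^3\log(1/\delta)/(n\epsilon)^2$, even before accounting for their larger $\Delta$.

### 3.2. Matching Lower Bounds

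Here we fix $\gamma=1/100$ in the definition of $L$.

**Theorem 6** *There are absolute constants $c,c_0>0$ with the following property. Let $s\le q_1$, $sq_2\ge c_0$ and $n\ge c_0q^4/\epsilon$. Suppose that $\delta=0$ or that*

$$4\log(sq_2/\epsilon)\le\log(1/\delta)\le sq_2/400.$$

*For every $(\epsilon,\delta)$-differentially private algorithm there are a dataset of size $n$ and a matrix $\theta^*$ such that:*

1. *$\|\theta^*\|_2\le1$, $\nabla\hat{\mathcal L}(\theta^*)=0$, and the dataset is $(s,k,\frac12,2,\frac1{2q})$-well behaved at $\theta^*$ for every $k$.*
2. *With probability at least $1/20$, the output is $\bot$ or has squared distance at least $c\,\mathcal E_{\rm priv}$ from $\theta^*$.*

On the same datasets, Theorem 4 gives squared error $O(\mathcal E_{\rm priv})$ with probability at least $0.97$. Appendix E proves Theorems 5 and 6.

## References

P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

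M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

T. d'Orsi and G. Novikov. On purely private covariance estimation. In *ALT*, 2026.

C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006a.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006b.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

C. Dwork, P. Tankala, and L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682, 2024.

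R. Dykstra and J. Hewett. Positive dependence of the roots of a Wishart matrix. *Ann. Statist.*, 1978.

S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Private convex optimization in general norms. In *SODA*, 2023.

J. Gu and T. T. Cai. Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

M. Kapralov and K. Talwar. On differentially private low rank approximation. In *SODA*, 2013.

D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. In *COLT*, 2012.

K. S. S. Kumar and M. P. Deisenroth. Differentially private empirical risk minimization with sparsity-inducing norms. arXiv:1905.04873, 2019.

J. Liu and K. Talwar. Private selection from private candidates. In *STOC*, 2019.

S. Negahban and M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*, 2011.

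R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

R. Redberg, A. Koskela, and Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. In *NeurIPS*, 2023.

R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2017.

K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *COLT*, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

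M. Zha. Near-optimal differentially private low-rank trace regression with guaranteed private initialization. arXiv preprint, 2024.

## Appendix A. Notation

The inner product is $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\sigma_j(X)=0$ when $j$ exceeds the rank of $X$. Subdifferentials are taken in $\mathbb V$, so

$$\Lambda\partial\|\theta\|_*=\{z\in\mathbb V:\ \|z\|_{\rm op}\le\Lambda,\ \langle z,\theta\rangle=\Lambda\|\theta\|_*\}.$$

For a function $g$ of the noise $b$, we write $\dot g[x]$, or just $\dot g$, for its derivative in direction $x$.

A standard Gaussian $m_1\times m_2$ matrix $G$ satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt{m_1}+\sqrt{m_2}$ and

$$\Pr\big[\|G\|_{\rm op}>\sqrt{m_1}+\sqrt{m_2}+t\big]\le e^{-t^2/2}. \tag{5}$$

See Vershynin (2018) for background on this and the other standard concentration tools used below.

## Appendix B. Proof of the Absorption Lemma

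Write $\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Its largest eigenvalue is $\|X\|_{\rm op}$. Since $\varphi$ is even, $\varphi(\widehat z)=\operatorname{diag}(A_z,C_z)$.

*Part 1.* The equality $\langle z,\theta\rangle=\Lambda\|\theta\|_*$ forces every singular pair of $\theta$ with nonzero singular value to be a singular pair of $z$ with value $\Lambda$. As $\varphi(\Lambda)=0$, we get $A_z\theta=0$ and $\theta C_z=0$. In particular $\langle\Pi_zX,\theta\rangle=0$. Next,

$$\widehat z+\widehat{\Pi_zX}=\widehat z+\varphi(\widehat z)\widehat X\varphi(\widehat z)\preceq\widehat z+\tfrac\Lambda2\varphi(\widehat z)^2\preceq\Lambda I,$$

because $t+\frac\Lambda2\varphi(t)^2\le|t|+\frac\Lambda2\varphi(t)\le\Lambda$. Hence $\|z+\Pi_zX\|_{\rm op}\le\Lambda$.

*Part 2.* For symmetric $Y,Y'$ with orthonormal eigenvectors $e_i,e_j'$ and eigenvalues $t_i,t_j'\in[-\Lambda,\Lambda]$,

$$\|\varphi(Y)-\varphi(Y')\|_2^2=\sum_{i,j}\big(\varphi(t_i)-\varphi(t_j')\big)^2\langle e_i,e_j'\rangle^2\le\frac4{\Lambda^2}\|Y-Y'\|_2^2 .$$

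Thus $\|A_z-A_{\tilde z}\|_2^2+\|C_z-C_{\tilde z}\|_2^2\le8\|z-\tilde z\|_2^2/\Lambda^2$. Apply Cauchy–Schwarz.

*Part 3.* The rank bounds hold because $\varphi=1$ on $[0,\Lambda/2]$. The decomposition is

$$X-\Pi_zX=(I-A_z)X+A_zX(I-C_z).\qquad\blacksquare$$

## Appendix C. Differential Privacy of Algorithm 1

In Sections C.1–C.4, assume that $\mathbb F=\mathbb V$ and that $r$ has a Lipschitz gradient. Fix neighbors $\mathcal D,\mathcal D'$, in either order, and put

$$f(\theta)=\sum_{d\in\mathcal D}\ell(\theta;d)+r(\theta)+\frac\Delta2\|\theta\|_2^2 .$$

The corresponding function for $\mathcal D'$ is $f+\psi$, where $\psi=\pm\ell(\cdot;d)$ for one record $d$. Lemmas 7 and 9 also hold, with the same proofs, when $\psi$ is a linear function whose gradient has operator norm at most $\zeta$. For linear $\psi$ we can replace $\lambda$ by $0$.

Assumption 1 bounds the diagonal entries of each Hessian, so $\nabla f$ and $\nabla\psi$ are Lipschitz.

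### C.1. The Change of Variables

Fix $\Lambda\ge\Lambda_0$, and set $\alpha=4\zeta/\Lambda$ and $\eta=24\zeta/\Lambda$. Let $\theta=\theta(b)$ be the minimizer for $\mathcal D$, and let $z=-b-\nabla f(\theta)$ be its certificate. Abbreviate $A_z,C_z,\Pi_z$ to $A,C,\Pi$. Define

$$u=\nabla\psi(\theta)+\alpha z,\qquad v=u-\Pi u,\qquad \Phi_t(b)=b-t\,v(b),$$

$$\Omega=\{b:\sigma_{k+1}(z)\le\Lambda/2\}.$$

By strong convexity, $\theta$ is $1/\Delta$-Lipschitz in $b$. Also $\|u\|_{\rm op}\le5\zeta$. With Lemma 1, it follows that $z,A,C,u,v$ are all Lipschitz in $b$. On $\Omega$, the matrix $\theta=(I-A)\theta$ has rank at most $k$, and

$$\|v\|_*\le10k\zeta,\qquad\|v\|_2\le10\sqrt k\,\zeta. \tag{6}$$

**Lemma 7** *Suppose $|t|\eta\le1/4$, and $f+t\psi$ is strictly convex along every line whose direction has rank at most $2k$. Then $\Phi_t$ is injective on $\Omega$.*

*Moreover, if a round on $\mathcal D$ with randomness $(b,\Lambda,\kappa)$ accepts $\theta$, then a round on $\mathcal D'$ with randomness $(\Phi_1(b),\Lambda+4\zeta,\kappa)$ accepts the same $\theta$.*

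**Proof** Put $z_t=(1+t\alpha)z-t\Pi u$. We have $|t|\alpha\le1/24$ and $\|tu\|_{\rm op}\le5\Lambda/96$. Lemma 1 with $X=-tu/(1+t\alpha)$ gives $z_t\in(\Lambda+4t\zeta)\,\partial\|\theta\|_*$. Direct substitution gives

$$\nabla(f+t\psi)(\theta)+z_t+\Phi_t(b)=0. \tag{7}$$

Suppose $\Phi_t(b)=\Phi_t(\tilde b)$ with $b,\tilde b\in\Omega$. Subtract the two instances of (7) and use monotonicity of the subdifferential:

$$\langle\nabla(f+t\psi)(\theta)-\nabla(f+t\psi)(\tilde\theta),\ \theta-\tilde\theta\rangle\le0 .$$

Since $\theta-\tilde\theta$ has rank at most $2k$, we conclude that $\theta=\tilde\theta$. Then $z_t=\tilde z_t$ by (7), that is,

$$0=z-\tilde z+t\big[\alpha(I-\Pi_z)(z-\tilde z)-(\Pi_z-\Pi_{\tilde z})\tilde u\big].$$

By Lemma 1, the bracket has norm at most $(\alpha+20\zeta/\Lambda)\|z-\tilde z\|_2=\eta\|z-\tilde z\|_2$. Hence $z=\tilde z$ and $b=\tilde b$.

Both (2) and (3) give $\eta\le1/4$, and $f+\psi$ is strongly convex, so $t=1$ is always allowed. By (7), $\theta$ is the minimizer for $\mathcal D'$ under the new randomness, with certificate

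$$z_1=z+\alpha(z-AzC)-\Pi\nabla\psi(\theta).$$

The matrix $z+\alpha(z-AzC)$ has the singular vectors of $z$, and singular values of $z$ that are at most $\Lambda/2$ are unchanged in it. So $\sigma_{k+1}(z)\le\kappa\Lambda$ implies $\sigma_{k+1}(z_1)\le\kappa\Lambda+\zeta\le\kappa(\Lambda+4\zeta)$. $\blacksquare$

### C.2. Eigenvalues of the Jacobian

We need a consequence of cyclic monotonicity (Rockafellar, 1970).

**Claim 8** *Let $J$ be convex and suppose $g(b)\in\partial J(\theta(b))$ for all $b$. Wherever $g$ and $\theta$ are differentiable, the form $F(x,x')=\langle\dot g[x],\dot\theta[x']\rangle$ is symmetric and positive semidefinite.*

**Proof** For a closed polygon $x_0,\dots,x_m=x_0$, summing subgradient inequalities gives

$$\sum_i\big\langle g(b+tx_i)-g(b),\ \theta(b+tx_{i+1})-\theta(b+tx_i)\big\rangle\le0 .$$

Here the terms with $g(b)$ telescope to zero. Divide by $t^2$ and let $t\to0$ to get $\sum_iF(x_i,x_{i+1}-x_i)\le0$.

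The polygon $0,x,0$ gives $F(x,x)\ge0$. Polygons approximating the curve $x\cos\tau+x'\sin\tau$ give $\pi(F(x,x')-F(x',x))\le0$. Exchanging $x$ and $x'$ proves symmetry. $\blacksquare$

By Rademacher's theorem, $\theta,z,A,C$ are differentiable at almost every $b$. At such a point, the derivative of $v$ is $M=M_1+M_2$, where

$$M_1x=(I-\Pi)\nabla^2\psi(\theta)\dot\theta,\qquad M_2x=\alpha(I-\Pi)\dot z-\dot AuC-Au\dot C. \tag{8}$$

**Lemma 9** *At almost every $b\in\Omega$, we have $|\operatorname{tr}M_1|\le\lambda/\Delta$, and the complex eigenvalues $\mu_i$ of $M$ satisfy*

$$\max_i|\mu_i|\le\eta+\frac\lambda\Delta,\qquad\Big(\sum_i|\mu_i|^2\Big)^{1/2}\le\sqrt{2kq}\,\eta+\frac\lambda\Delta,\qquad\sum_i|\mu_i|\le2kq\,\eta+\frac\lambda\Delta .$$

**Proof**

*Step 1: $M_2$ has rank at most $2kq$.* Let $P,P'$ be the orthogonal projections onto the ranges of $I-A$ and $I-C$ at the given point. Keep them fixed as $b$ varies.

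The matrix $(I-P)(I-A)(I-P)$ is positive semidefinite for all $b$ and vanishes at the given point. Its derivative therefore vanishes, so $\dot A=P\dot A+(I-P)\dot AP$. Likewise $\dot C=\dot CP'+P'\dot C(I-P')$. Every value of $M_2$ thus has the form

$$PX_1+X_2P'+X_3(PuC)+(AuP')X_4$$

with block-diagonal $X_1,\dots,X_4$. Suppose $z$ has $k_j$ singular values above $\Lambda/2$ in block $j$. In that block, such matrices span a space of dimension at most $2k_jq$. Finally, $\sum_jk_j\le k$.

*Step 2: The derivative of the minimizer.* Define $\Theta x=-\dot\theta[x]$. Claim 8 with $g(b)=-b$ and $J=f+\Lambda\|\cdot\|_*$ shows that $\Theta$ is symmetric and positive semidefinite. Its norm is at most $1/\Delta$.

Differentiate $A\theta=0$ and multiply on the right by $C$. Since $\theta C=0$, this gives $A\dot\theta C=0$. Hence $\Pi\Theta=0$ and, by symmetry, $\Theta\Pi=0$. By Lemma 1, the range of $\Theta$ consists of matrices of rank at most $2k$. Assumption 1 now yields

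$$\Theta M_1=-\Theta\,\nabla^2\psi\,\Theta,\qquad|\operatorname{tr}(\Theta\nabla^2\psi)|\le\lambda/\Delta. \tag{9}$$

*Step 3: $\Theta M_2$ is symmetric and dominated by $\Theta$.* Define

$$F_0(x,x')=\langle\dot z[x],\dot\theta[x']\rangle,\qquad F_1(x,x')=\langle\dot A[x]uC+Au\dot C[x],\ \dot\theta[x']\rangle .$$

Let $u_0$ be the value of $u$ at the given point, and let $\tau=\Lambda/(10\zeta)$. By Lemma 1, both $z\pm\tau Au_0C$ lie in $\Lambda\partial\|\theta\|_*$ for every $b$. By Claim 8, both forms $F_0\pm\tau F_1$ are symmetric and positive semidefinite. So $F_0$ and $F_1$ are symmetric, and $|F_1(x,x)|\le F_0(x,x)/\tau$.

Put $g=\nabla f(\theta)=-b-z$. Then $\dot z=-x-\dot g$, and $\langle\dot g,\dot\theta\rangle\ge0$ by Claim 8. Therefore $F_0(x,x)\le\langle x,\Theta x\rangle$.

Since $\Theta\Pi=0$, we have $\langle\Theta x',M_2x\rangle=-\alpha F_0(x,x')+F_1(x,x')$. Thus $\Theta M_2$ is symmetric, and

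$$|\langle x,\Theta M_2x\rangle|\le(\alpha+1/\tau)\langle x,\Theta x\rangle\le\eta\langle x,\Theta x\rangle. \tag{10}$$

*Step 4: Splitting the spectrum.* Let $\mathcal N=\ker\Theta$. The map $M_1$ vanishes on $\mathcal N$. The map $M_2$ preserves $\mathcal N$, because $\Theta M_2=M_2^T\Theta$. So the eigenvalues of $M$ are those on $\mathcal N$ together with those on $\mathbb V/\mathcal N$.

For $x\in\mathcal N$ we have $\dot\theta=0$. As $\nabla f$ is Lipschitz, $\dot g=0$ and $\dot z=-x$. Lemma 1 gives

$$\|M_2x\|_2\le(\alpha+20\zeta/\Lambda)\|x\|_2=\eta\|x\|_2 .$$

Hence the eigenvalues on $\mathcal N$ have modulus at most $\eta$.

Give $\mathbb V/\mathcal N$ the inner product $\langle x,\Theta x'\rangle$. The induced maps $\bar M_1,\bar M_2$ are self-adjoint. By (10), $\bar M_2$ has norm at most $\eta$. By (9), $\bar M_1$ is isometrically equivalent to $-\Theta^{1/2}\nabla^2\psi\,\Theta^{1/2}$ on the range of $\Theta$. It is semidefinite, so its trace norm is at most $\lambda/\Delta$. This also bounds $|\operatorname{tr}M_1|$.

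By Step 1, the ranks of $M_2|_{\mathcal N}$ and $\bar M_2$ sum to at most $2kq$. The three eigenvalue bounds follow by applying the triangle inequality to $\bar M_1+\bar M_2$ in the operator, Frobenius and trace norms. $\blacksquare$

### C.3. Privacy of One Round

Let $Q(\mathcal O)$ be the probability that steps 2–4 on $\mathcal D$ accept a point of $\mathcal O$. Define $Q'$ likewise for $\mathcal D'$. Put $\delta_0=0$ in case (2) and $\delta_0=2e^{-L}$ in case (3).

**Lemma 10** *$Q(\mathcal O)\le e^{\epsilon/2}Q'(\mathcal O)+\delta_0$.*

**Proof** Fix $\Lambda$ and $\kappa$, and define

$$D_t(b)=\frac{\nu(\Phi_t(b))}{\nu(b)}\,|\det(I-tM)| .$$

If $\Phi_t$ is injective on $\Omega$, the area formula for Lipschitz maps gives

$$\int_ED_t(b)\,\nu(b)\,db=\Pr[b\in\Phi_t(E)]\qquad\text{for Borel }E\subseteq\Omega. \tag{11}$$

We will show that

$$\Pr\big[b\in\Omega,\ D_1<e^{-\epsilon/4}\big]\le\delta_0. \tag{12}$$

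This suffices. Let $E\subseteq\Omega$ be the set of $b$ for which the round on $\mathcal D$ accepts a point of $\mathcal O$. By (11) and (12),

$$\Pr[b\in E]\le e^{\epsilon/4}\Pr[b\in\Phi_1(E)]+\delta_0 .$$

By Lemma 7, noise in $\Phi_1(E)$ makes the round on $\mathcal D'$ accept a point of $\mathcal O$ at penalty $\Lambda+4\zeta$. The density of the penalty at $\Lambda$ is $e^{\epsilon/4}$ times its density at $\Lambda+4\zeta$. Integrating over $\Lambda$ and $\kappa$ gives the lemma.

*Case $\delta=0$.* By (2) and Lemma 9, $\sum_i|\mu_i|\le49\epsilon/K$. Hence $\log|\det(I-M)|\ge-98\epsilon/K$. By (6), the log density ratio is at least $-\|v\|_*/\beta\ge-10\epsilon/K$. Since $108/K<1/4$, (12) follows.

*Case $\delta>0$, general losses.* Set

$$S=\operatorname{tr}M-\frac{\langle b,v\rangle}{\beta^2},\qquad W=\frac{\|v\|_2^2}{2\beta^2}+\sum_i|\mu_i|^2 .$$

For complex $|a|\le1/2$ we have $\log|1-a|\ge-\operatorname{Re}a-|a|^2$. Therefore

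$$\log D_t\ge-tS-t^2W\qquad\text{whenever }|t|\max_i|\mu_i|\le1/2. \tag{13}$$

By (3), (6) and Lemma 9, almost everywhere on $\Omega$,

$$\eta\le\frac{24\epsilon}{KL},\qquad\max_i|\mu_i|\le\frac{25\epsilon}{KL},\qquad W\le\frac{(50+35^2)\epsilon^2}{K^2L}.$$

Take $T=16L/\epsilon$. Then $T\eta\le1/4$, $T\max_i|\mu_i|\le1/2$, $T^2W\le L$ and $T\lambda<\Delta$. The last inequality makes $f-T\psi$ strictly convex along directions of rank at most $2k$. So Lemma 7 applies with $t=-T$, and (11) and (13) give

$$\mathbb E\big[e^{TS-L}\,\mathbf 1_\Omega\big]\le1 .$$

By Markov's inequality,

$$\Pr[b\in\Omega,\ S>\epsilon/8]\le e^{L-T\epsilon/8}=e^{-L}. \tag{14}$$

Since $W\le\epsilon/8$, inequality (13) at $t=1$ proves (12).

*Case $\delta>0$, generalized linear losses with $\Delta\ge K\lambda/\epsilon$.* Here $\nabla\psi(\theta)$ always lies on the segment from $-a$ to $a$, for a fixed matrix $a$ with $\|a\|_{\rm op}\le\zeta$. Let $S_\pm$ be the statistic $S$ for the linear functions $\pm\langle a,\cdot\rangle$. Their Hessians vanish, so (14) holds for both.

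At each $b$, both $v$ and $M_2$ are affine in the value $\nabla\psi(\theta)$, by (8). Hence $S-\operatorname{tr}M_1$ is a convex combination of $S_+$ and $S_-$. So $S\le\epsilon/8+\epsilon/K$ on $\Omega$, apart from a set of probability $2e^{-L}$.

Lemma 9 and (6) still give $\max_i|\mu_i|\le25\epsilon/K$ and $W\le1275\epsilon^2/K^2$. Inequality (13) at $t=1$ again proves (12). $\blacksquare$

### C.4. Restarting

Let $\mathsf m$ be the measure that gives mass $\gamma$ to $\bot$ and equals $(1-\gamma)Q$ on $\mathbb V$. Let $Z\ge\gamma$ be its total mass. Algorithm 1 has output law $\mathsf P=\mathsf m/Z$. Use primes for $\mathcal D'$.

Lemma 10, applied in both directions, gives $\mathsf m(\mathcal O)\le e^{\epsilon/2}\mathsf m'(\mathcal O)+\delta_0$ and $Z'\le e^{\epsilon/2}Z+\delta_0$. Therefore

$$\mathsf P(\mathcal O)\le\frac{e^{\epsilon/2}Z'\,\mathsf P'(\mathcal O)+\delta_0}{Z}\le e^\epsilon\mathsf P'(\mathcal O)+\frac{3\delta_0}\gamma=e^\epsilon\mathsf P'(\mathcal O)+\delta .$$

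Step 1 of the algorithm bounds the expected number of rounds by $1/\gamma$.

### C.5. Extension to General Regularizers and Constraints via Successive Approximation

For general $r$ and $\mathbb F$, let $R_j(\theta)=\min_x\{R(x)+\frac j2\|\theta-x\|_2^2\}$. This is convex with a Lipschitz gradient. So the unconstrained algorithm $\mathcal A_j$ with regularizer $R_j$ is private.

Fix $b$ and $\Lambda$. Let $\theta_j,z_j$ be the minimizer and certificate of $\mathcal A_j$. Put $w_j=\nabla R_j(\theta_j)$, so that $w_j\in\partial R(\theta_j-w_j/j)$. Let $\theta,w,z$ be as in (4). Monotonicity of $\partial R$ and strong convexity of the rest of the objective give

$$\langle w_j-w,\ \theta_j-w_j/j-\theta\rangle\ge0,\qquad\langle w-w_j,\ \theta_j-\theta\rangle\ge\Delta\|\theta_j-\theta\|_2^2 .$$

Adding these, $\Delta\|\theta_j-\theta\|_2^2\le\langle w-w_j,w_j\rangle/j$. It follows that $\|w_j\|_2\le\|w\|_2$ and $\theta_j\to\theta$.

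Subdifferentials have closed graphs, so every limit point of $(w_j,z_j)$ solves (4). Since $w$ is the unique solution of least norm, $w_j\to w$ and $z_j\to z$.

Run all the algorithms on the same randomness. Almost surely, Algorithm 1 uses finitely many rounds, and none has $\sigma_{k+1}(z)=\kappa\Lambda$, because $\kappa$ is independent and continuous. So the outputs of $\mathcal A_j$ converge almost surely to its output.

Privacy passes to the limit, as in Theorem 1 of Kifer et al. (2012). Explicitly, for continuous $F:\mathbb V\cup\{\bot\}\to[0,1]$, the inequality

$$\mathbb EF(\mathcal A_j(\mathcal D))\le e^\epsilon\,\mathbb EF(\mathcal A_j(\mathcal D'))+\delta$$

survives by dominated convergence. It extends to indicators of closed sets by monotone approximation, and to Borel sets by inner regularity. This proves Theorem 2. $\blacksquare$

## Appendix D. Estimating the Error

### D.1. Proof of Lemma 3

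The Gaussian case follows from (5). In case (2), the ordered singular values $t_1\ge\dots\ge t_{q_1}>0$ of $b$ have density proportional to

$$\prod_{i<j}(t_i^2-t_j^2)\prod_it_i^{\,q_2-q_1}e^{-t_i/\beta}.$$

Let $G$ be a standard Gaussian $q_1\times(q_1+2q_2-1)$ matrix. The ordered eigenvalues of $\frac\beta2GG^T$ have density proportional to

$$\prod_{i<j}(t_i-t_j)\prod_it_i^{\,q_2-1}e^{-t_i/\beta}.$$

The ratio of the first density to the second is proportional to $\prod_{i<j}(1/t_i+1/t_j)$, which is nonincreasing in every coordinate.

The ordered eigenvalues of $GG^T$ are associated: any two coordinatewise nondecreasing functions of them have nonnegative covariance, when it exists (Dykstra and Hewett, 1978). Apply this to $\mathbf 1\{t_1>B\}$ and the negative of the density ratio. We get

$$\Pr[\|b\|_{\rm op}>B]\le\Pr\big[\tfrac\beta2\|G\|_{\rm op}^2>B\big].$$

By (5), $\|G\|_{\rm op}^2\le3(2q+2\log\frac1\gamma)$ with probability at least $1-\gamma$. $\blacksquare$

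### D.2. Proof of Theorem 4

The error bound follows the decomposition argument of Negahban and Wainwright (2011). The bound on the certificate adapts the Lasso sparsity argument of Bickel et al. (2009).

In both cases $\Lambda_0\ge(16\zeta/\epsilon)\log(1/\gamma)$. So, with probability at least $1-3\gamma$, the first round reaches step 2 and has $\|b\|_{\rm op}\le B$ and $\Lambda\le2\Lambda_0$. Assume these events.

*Error.* Put $U=\theta-\theta^*$. Let $U''$ result from projecting $U$ on both sides onto the orthogonal complements of the column and row spaces of $\theta^*$. Let $U'=U-U''$. Then $\|U'\|_*\le\sqrt{2s}\|U\|_2$, and

$$\langle z,U\rangle\ge\Lambda(\|\theta\|_*-\|\theta^*\|_*)\ge\Lambda(\|U''\|_*-\|U'\|_*).$$

Let $f=n\hat{\mathcal L}+\frac\Delta2\|\cdot\|_2^2$ and $e=\nabla f(\theta)-\nabla f(\theta^*)$. By (4),

$$e=-z-\big(b+n\nabla\hat{\mathcal L}(\theta^*)\big)-\Delta\theta^*. \tag{15}$$

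The term in parentheses has operator norm at most $\Lambda/8$, and $\Delta\|\theta^*\|_2\le\Lambda\sqrt s/4$. Hence

$$\langle e,U\rangle+\tfrac78\Lambda\|U''\|_*\le\tfrac98\Lambda\|U'\|_*+\tfrac14\Lambda\sqrt s\|U\|_2\le2\Lambda\sqrt s\|U\|_2. \tag{16}$$

Since $\langle e,U\rangle\ge0$, we get $\|U\|_*\le(\sqrt2+\frac{16}7)\sqrt s\|U\|_2\le4\sqrt s\|U\|_2$.

Suppose $\|U\|_2>\rho$. Definition 2 applied to $\rho U/\|U\|_2$, with convexity along the segment, gives $\langle e,U\rangle\ge n\Psi\rho\|U\|_2$. This contradicts (16) and the upper bound on $\Lambda_0$.

So $\|U\|_2\le\rho$ and $\langle e,U\rangle\ge(n\Psi+\Delta)\|U\|_2^2$. By (16),

$$\|U\|_2\le\frac{2\Lambda\sqrt s}{n\Psi+\Delta},\qquad\langle e,U\rangle\le\frac{4\Lambda^2s}{n\Psi+\Delta}.$$

The estimates used in (16) also give

$$n\big(\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta^*)\big)\le-\langle z+b+\Delta\theta,U\rangle\le2\Lambda\sqrt s\|U\|_2 .$$

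Both stated bounds follow from $\Lambda\le2\Lambda_0$.

*Acceptance.* Write $e=HU$, where $H\succeq0$ is the average Hessian of $f$ between $\theta^*$ and $\theta$. For $X$ of rank at most $k$ with $\|X\|_2=1$,

$$\langle e,X\rangle^2\le\langle U,HU\rangle\langle X,HX\rangle\le4\Lambda^2s\,\frac{n\Gamma+\Delta}{n\Psi+\Delta}\le\frac{4\Lambda^2s\Gamma}\Psi .$$

Thus $j\,\sigma_j(e)^2\le4\Lambda^2s\Gamma/\Psi$ for $j\le k$. Taking $j=k+1-s\ge256s\Gamma/\Psi$ gives $\sigma_j(e)\le\Lambda/8$.

Since $\theta^*$ has rank at most $s$, Weyl's inequality and (15) give $\sigma_{k+1}(z)\le\Lambda/8+\Lambda/8\le\kappa\Lambda$. The first round therefore accepts. $\blacksquare$

## Appendix E. Low-rank Regression

### E.1. Proof of Theorem 5

By (5), no record is assigned zero loss, except with probability $ne^{-q}$. We verify three further events for the loss on all records. Each fails with probability at most $e^{-q}$ once $n/(sq)$ exceeds a large constant.

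*Gradient.* Given the $\omega_i$, the matrix $n\nabla\hat{\mathcal L}(\theta^*)=-\sum_ih'(\omega_i)X_i$ has independent centered Gaussian entries of common variance at most $9n/4$. By (5), its operator norm is at most $4.5\sqrt{nq}$.

*Lower curvature.* If $|\omega|\le1/2$, then $(h'(\omega)-h'(\omega-t))\,t\ge\min\{t^2,1/4\}$. For other $\omega$ the left side is nonnegative. So, for $0<\|U\|_2\le1/2$ and $V=U/\|U\|_2$,

$$\frac{\langle\nabla\hat{\mathcal L}(\theta^*+U)-\nabla\hat{\mathcal L}(\theta^*),U\rangle}{\|U\|_2^2}\ge\frac1n\sum_i\mathbf 1\{|\omega_i|\le\tfrac12\}\min\{\langle X_i,V\rangle^2,1\}.$$

The right side has mean at least $1/4$, since $\mathbb E\min\{g^2,1\}>1/2$ for a standard Gaussian $g$.

The function $\min\{t^2,1\}$ is 2-Lipschitz and vanishes at zero. By symmetrization and contraction, the expected largest deviation from the mean, over unit $V$ with $\|V\|_*\le4\sqrt s$, is

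$$O\Big(\frac{\sqrt s}n\,\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\Big)=O\big(\sqrt{sq/n}\big)\le\frac1{40}.$$

By bounded differences, the deviation exceeds $1/20$ with probability at most $e^{-n/800}$. We may take $\Psi=1/5$ and $\rho=1/2$.

*Upper curvature.* Consider the supremum of $(\sum_i\langle X_i,V\rangle^2)^{1/2}$ over unit $V$ of rank at most $k$. By Chevet's inequality, its mean is at most $\sqrt n+\mathbb E\sup_V\langle X_1,V\rangle\le\sqrt n+\sqrt{2kq}$. It is 1-Lipschitz in the Gaussian entries. For $n\ge8kq$, it thus exceeds $2\sqrt n$ with probability at most $e^{-n/8}$. Since $h''\le1$, we may take $\Gamma=4$.

Now $k=5140s=257s\Gamma/\Psi$. Set $\Delta=K\lambda/\epsilon$. The lower bounds on $\Lambda_0$ in (2), (3) and Theorem 4 all hold if $\Lambda_0$ is a large constant times

$$\sqrt{nq}+\frac{sq^{3/2}}\epsilon\quad(\delta=0),\qquad\qquad\sqrt{nq}+\frac{q\sqrt{sL}}\epsilon\quad(\delta>0).$$

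Then $s\Lambda_0^2/n^2=O(\mathcal E)$, so the upper bound on $\Lambda_0$ holds when $\mathcal E$ is small. Apply Theorem 4. $\blacksquare$

### E.2. Proof of Theorem 6

We reduce from mean estimation. We then use packing (Hardt and Talwar, 2010), and fingerprinting (Bun et al., 2014; Dwork et al., 2015) with the group privacy argument of Steinke and Ullman (2017).

*Step 1: The datasets.* Put $p=sq_2$. View sign matrices $a\in\{\pm1\}^{s\times q_2}$ as elements of $\mathbb V$ by appending zero rows. Call $a$ *tame* if $\|a\|_{\rm op}\le c_1\sqrt q$. By the standard operator norm bound for sub-Gaussian matrices, we can fix an absolute $c_1\ge1$ such that a uniform $a$ is tame with probability at least $1-e^{-100q}$.

Take a Hadamard matrix of order in $[q_1,2q_1)$. For each of its rows $\chi$ and each $j\in\mathbb Z_{q_2}$, form the matrix with entry $\sqrt{q_2}\,\chi_i$ at position $(i,\,i+j\bmod q_2)$ for $i\le q_1$, and zeros elsewhere. These matrices $X$ have operator norm $\sqrt{q_2}$. Orthogonality of the Hadamard columns shows that the average of $\langle X,U\rangle^2$ over the family is $\|U\|_2^2$.

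Given tame $a_1,\dots,a_m$ with $m\le q^2/\epsilon$, form a dataset of size $n$ from:

- the $m$ records $(a_i/c_1,3)$;
- as many complete copies of the family $(X,0)$ as fit, making $N\ge n/2$ records;
- records $(0,0)$ in the remaining places.

Let $\bar a$ be the mean of the $a_i$, and put $\theta^*=\frac{3m}{2c_1N}\bar a$. This has rank at most $s$. For large $c_0$ we have $\|\theta^*\|_2\le1/(2q)$.

Every design matrix has Frobenius norm at most $q$. So on the ball $\|\theta-\theta^*\|_2\le1/(2q)$ all predictions lie in $[-1,1]$, and

$$n\hat{\mathcal L}(\theta)=\frac N2\|\theta-\theta^*\|_2^2+\text{const}.$$

Everywhere, $n\nabla^2\hat{\mathcal L}\preceq(N+mq^2)I\preceq2nI$. This proves item 1.

Suppose that, on each such dataset, the algorithm's output is within $\frac{3m}{2c_1N}\cdot\frac{\sqrt p}{10}$ of $\theta^*$ with probability at least $19/20$. Rescale the output, keep its first $s$ rows, and clip the entries to $[-1,1]$. Map $\bot$ to $0$. This gives an estimator $Y\in[-1,1]^p$ with

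$$\Pr\big[\|Y-\bar a\|_2\le\sqrt p/10\big]\ge19/20 \tag{17}$$

on all tame inputs. We contradict (17) for some $m=\Omega(p/\epsilon)$ when $\delta=0$, and for some $m=\Omega(\sqrt{p\log(1/\delta)}/\epsilon)$ otherwise. In both cases $m^2p/n^2=\Omega(\mathcal E_{\rm priv})$, which gives item 2.

*Step 2: $\delta=0$.* Take $m=\lfloor p/(20\epsilon)\rfloor$. A Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of all sign matrices. So there are at least $e^{p/8}/2$ tame matrices at pairwise Frobenius distance at least $\sqrt p$.

For each of them, consider the input consisting of $m$ copies. The corresponding output sets in (17) are disjoint. Any two of the datasets differ by at most $2m$ additions and removals. Group privacy gives

$$\tfrac12e^{p/8}\cdot\tfrac{19}{20}e^{-2m\epsilon}\le1,$$

which is false for large $p$.

*Step 3: $\delta>0$.* Let

$$L_0=\log(1/\delta),\qquad g=\Big\lfloor\frac{L_0}{4\epsilon}\Big\rfloor,\qquad m'=\Big\lfloor\frac1{20}\sqrt{p/L_0}\Big\rfloor .$$

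The hypotheses give $g,m'\ge1$. Draw $\mu$ uniformly from $[-1,1]^p$. Given $\mu$, draw $a_1,\dots,a_{m'}$ with independent sign entries and mean $\mu$. Repeat each $a_i$ exactly $g$ times, so $m=gm'$. In the dataset, replace any matrix that is not tame by zero. Each $a_i$ is marginally uniform, so a replacement occurs with probability at most $1/100$.

For each coordinate $j$, differentiating the likelihood gives

$$\mathbb E\Big[Y_j\sum_i(a_{ij}-\mu_j)\,\Big|\,\mu\Big]=(1-\mu_j^2)\,\frac{\partial}{\partial\mu_j}\mathbb E[Y_j\mid\mu].$$

Integrate by parts and sum over $j$. We have $\mathbb E\langle\bar a,\mu\rangle=p/3$, and (17) gives $\mathbb E\sum_j|Y_j-\bar a_j|\le0.22p$. Therefore

$$\sum_{i=1}^{m'}\mathbb E\langle Y,a_i-\mu\rangle=2\,\mathbb E\langle Y,\mu\rangle\ge2\big(\tfrac13-0.22\big)p\ge\frac p5. \tag{18}$$

Let $Y^{(i)}$ be the output when $a_i$ is resampled. Given $\mu$, it is independent of $a_i$. Hoeffding's inequality gives

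$$\Pr\big[\langle Y^{(i)},a_i-\mu\rangle>\sqrt{2pL_0}\big]\le\delta .$$

The two datasets differ by at most $2g$ additions and removals, and $e^{2g\epsilon}\le\delta^{-1/2}$. By group privacy, the same event for $Y$ has probability at most $(1+2g)\sqrt\delta$. The inner product never exceeds $2p$, so

$$\mathbb E\langle Y,a_i-\mu\rangle\le\sqrt{2pL_0}+2p(1+2g)\sqrt\delta\le\sqrt{2pL_0}+4\le2\sqrt{pL_0}.$$

Here we used $1+2g\le L_0/\epsilon$, $\delta^{1/4}\le\epsilon/p$ and $L_0\delta^{1/4}\le2$. Summing over $i$ bounds the left side of (18) by $p/10$, a contradiction. $\blacksquare$
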